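# Online Flow Time Scheduling with Multiple Experts of Unknown Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider preemptive scheduling on one machine to minimize total flow time, when job sizes are hidden and $k$ experts predict the size of each job. Let $\nu$ be the least factor such that every job's size is within $\nu$ of one of its predictions. The accurate expert may change from job to job. We give a deterministic algorithm that is not told $\nu$ and has competitive ratio $O(\Gamma\log^4\Gamma)$, where $\Gamma=1+\nu^2+\dots+\nu^{2k}$. This is optimal up to the logarithmic factor: even when $\nu$ is known, the best deterministic and randomized ratios are both $\Theta(\Gamma)$. These bounds depend neither on the number of jobs nor on how far the experts disagree.

## 1. Introduction

A scheduler is rarely told how long a job will take, but it can often name a few candidates. A query may hit a cache or scan a table, and a build may fail at once or run to the end. Different learned models are right about different jobs, and the scheduler would like to profit from whichever is right each time.

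Kumar et al. (2018) introduced a single prediction into ski rental and into scheduling with hidden job sizes. Gollapudi & Panigrahi (2019) determined what $k$ predictions are worth in ski rental, measuring error by the best of them. We ask their question for scheduling with jobs that arrive over time. Every job now has its own unknown length, and all jobs compete for one machine.

**The flow time problem.** Jobs are released online at a unit-speed machine that allows preemption. The size $p_j>0$ of job $j$ is learned only when it completes. A job is *alive* between release and completion, and its *age* is the processing it has received. Total flow time is $\int N(t)\,dt$, where $N(t)$ counts the alive jobs. We compare with an optimal schedule that knows all sizes.

**Prediction error.** Job $j$ arrives with positive predictions $a_{j,1},\dots,a_{j,k}$. Define
$$\nu=\max_j\ \min_{i\le k}\ \max\left\{\frac{p_j}{a_{j,i}},\frac{a_{j,i}}{p_j}\right\},\qquad \Gamma_k(\nu)=\sum_{i=0}^{k}\nu^{2i}.$$
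The minimum is taken separately for each job. Thus $\nu$ can equal 1 even if every expert is badly wrong about most jobs. All logarithms are to base 2.

**Related work.** With known sizes, running the job of shortest remaining time is optimal (Schrage, 1968). With no information and $n$ jobs, the deterministic ratio is $\Omega(n^{1/3})$ and the randomized ratio is $\Theta(\log n)$ (Motwani et al., 1994; Becchetti & Leonardi, 2004).

For one prediction per job, Azar et al. (2021) obtained $O(\mu^2)$ when the distortion $\mu\le\nu^2$ is known. They then obtained $O(\mu\log\mu)$ without this knowledge (Azar et al., 2022), and Gupta et al. (2026a) reached the optimal $O(\mu)$. For $k=1$, that result is sharper than ours.

Other work lets information arrive during execution (Gupta et al., 2025; 2026b). Closest to our setting, Lindermayr et al. (2026) give an $O(k^2)$-competitive algorithm for jobs made of $k$ operations whose exact lengths are revealed one at a time. This covers $k$ predictions with zero error. For unknown error, we know of no earlier bound in terms of $k$ and $\nu$ alone, even for $k=2$.

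Multiple predictors have also been studied for covering (Anand et al., 2022), metrical task systems (Antoniadis et al., 2023), and completion time with all jobs present at the start (Dinitz et al., 2022; Eliáš et al., 2024).

**Our Contributions.**

- When $\nu$ is known, the optimal ratio is $\Theta(\Gamma_k(\nu))$. More generally, we determine the optimal ratio, up to a constant factor, for any compact set of possible sizes. (Section 2)
- Our main result is one deterministic algorithm that is $O(\Gamma\log^4\Gamma)$-competitive, with $\Gamma=\Gamma_k(\nu)$, for all $\nu$ simultaneously. (Section 3)
- Adding experts lowers $\nu$ but raises $k$. Given a ranked list of experts, we match the bound for its best prefix up to a polylogarithmic factor, without knowing that prefix. (Section 4)

**The Benefit of Using Multiple Experts: Separated Sizes.** Suppose each job has size near 1 or near a huge number $B$, and nothing visible at release distinguishes the two cases. A single prediction then has error about $\sqrt B$ at best, so the single-prediction guarantees grow with $B$. Two experts, one always saying 1 and the other always saying $B$, give a bound independent of $B$. This remains true if the two candidate sizes vary from job to job.

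## 2. Ideal Prediction Scenario: A Known Error Bound

Start with two experts who predict 1 and $B\gg\nu^2$. A job still alive at age $\nu$ has at least $B/\nu-\nu$ work left. It is safe to pause the job there, because it is certainly not about to finish. As in Gollapudi & Panigrahi (2019), the useful information lies in the empty intervals between predictions.

For a nonempty compact set $U\subset(0,\infty)$, let $g(y)$ be the length of the longest open subinterval of $(0,y)$ that misses $U$. The *gap number* of $U$ is
$$\kappa(U)=\sup_{y>0}\ y/g(y).$$

**Lemma 1.** *If $U=\bigcup_{i\le k}[a_i/\nu,\nu a_i]$, then $\kappa(U)\le\Gamma_k(\nu)$. Equality holds for some choice of predictions.*

*Proof.* Fix $y$ and put $g=g(y)$. Let $\ell_1\le\dots\le\ell_m$ be the left endpoints below $y$, and set $\ell_0=0$ and $\ell_{m+1}=y$. Then $\ell_{i+1}\le\nu^2\ell_i+g$ for every $i\le m$, so $y\le g\,\Gamma_k(\nu)$. For equality, take left endpoints $\ell_i=\Gamma_{i-1}(\nu)$ and $y=\Gamma_k(\nu)$, which gives $g=1$. ∎

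### 2.1. Stacks of Frames

Both of our algorithms keep a stack of *frames* $1,\dots,h$, with frame $h$ on top. A frame has a set of *members*, at most one of which is its *current* job. Frames have integer *levels* $z_1>\dots>z_h$, and a frame's level never decreases. The machine runs the current job of the top frame. Each odd-numbered frame also has a *slot* where one job can wait.

The levels play the role of the queues in multilevel feedback. Waiting for a second arrival before preempting is due to Becchetti et al. (2004). Alternating this with immediate preemption is the idea behind the ZigZag algorithm of Azar et al. (2022).

Simultaneous events are handled one at a time, with releases last, and all instantaneous steps are taken after each event. Let $u_i$ be the moment at which frame $i$ was opened. The job whose release opened it counts as released since $u_i$. Our schedules never idle while a job is alive, and they satisfy two conditions for every frame $i$.

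- **(S1)** Every job released since $u_i$ has age at most $2^{z_i+1}$.
- **(S2)** Only such jobs have been run since $u_i$, with one exception: if $i$ is even, one older job may have received up to $2^{z_i+1}$ units.

Fix a time $t$ that is not an event time and at which some job is alive. Let $\mathcal O$ be the set of jobs alive in the optimal schedule. It is nonempty, because a schedule that never idles minimizes the remaining work. It suffices to bound $N(t)/|\mathcal O|$.

Let $o_i$ count the jobs of $\mathcal O$ released since $u_i$ but before $u_{i+1}$, where $u_{h+1}=t$ and $o_0=0$. Let $V_i$ be our remaining work on the jobs outside $\mathcal O$ released since $u_i$. Put
$$\Phi_i=\sum_{l= i}^h(o_l+o_{l-1})\,2^{z_l-z_i}.$$
The levels are distinct integers, so $\sum_i\Phi_i\le4|\mathcal O|$.

**Lemma 2.** *Under (S1) and (S2):*

*(a) $V_i\le2^{z_i+1}\Phi_i$ for every $i$.*

*(b) If $i$ is even, $\kappa\ge1$ and $V_{i-1}\ge2^{z_i}/\kappa$, then $\Phi_i\ge1/(2\kappa)$.*

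*Proof.* The optimal schedule has completed all jobs outside $\mathcal O$ released since $u_i$. Their total size is therefore at most $t-u_i$, the work we have done since $u_i$. Subtracting their ages gives, for odd $i$,
$$V_i\le\sum_{l\ge i}o_l\,2^{z_l+1}.\tag{1}$$
For even $i$, the same holds with an extra term $2^{z_i+1}$. If $o_{i-1}\ge1$, this term is covered by $\Phi_i$, and also $\Phi_i\ge1$. If $o_{i-1}=0$, then (1) for frame $i-1$ gives $V_i\le V_{i-1}\le2^{z_i+1}\Phi_i$. Both claims follow in either case. ∎

### 2.2. Matching Bounds

Suppose each job arrives with a compact set $U_j\ni p_j$, and we know a bound $\kappa\ge\kappa(U_j)$ for all jobs. For $x\in\mathbb Z$, let $c_j(x)$ be the least $c\ge0$ such that $(c,c+2^x/\kappa)$ misses $U_j$. Then $c_j(x)\le2^x$, and $c_j$ is nondecreasing. It equals 0 for small $x$ and $\max U_j$ for large $x$.

A job *rests at level $z$* if its age is $c_j(x)$ for some $x\ge z$. If it is alive, it then has at least $2^z/\kappa$ work left. In Fig. 1, a member of a frame of level $z$ is *ripe* if its age is at least $c_j(z+1)$.

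> **On a release.** If the top frame is odd and its slot is empty, put the new job there. Otherwise open a frame containing the new job and, if the old top frame is odd, the job taken from its slot. Choose a level below all existing levels at which these jobs rest.
>
> **In the top frame,** repeatedly take the first step that applies.
> 1. If the current job is ripe, it stops being current.
> 2. If there is a current job, run it until the next event.
> 3. If the frame's slot is occupied, make that job a member and the current job.
> 4. If the frame is empty, delete it. If it is even and has one member, move that member to the slot below and delete the frame.
> 5. If some member is unripe, make it current.
> 6. Raise the level by one. If it now equals the level of the frame below, merge into that frame.

*Figure 1. The algorithm for a known error bound*

**Theorem 1.** *If $p_j\in U_j$ and $\kappa(U_j)\le\kappa$ for all jobs, the algorithm in Fig. 1 is $(48\kappa+5)$-competitive. In particular, it is $O(\Gamma_k(\nu))$-competitive for $k$ experts with a known error bound $\nu$.*

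*Proof.* A frame of level $z$ runs jobs only up to age $2^{z+1}$. An older job enters frames $i,i+1,\dots$ only when an even frame $i$ is opened. Hence (S1) and (S2) hold.

Every member that is not current rests at the level of its frame. This holds when the frame opens. Afterwards, jobs stop only when ripe, and levels rise only when all members are ripe.

By Lemma 2(a), frame $i$ has at most $2\kappa\Phi_i$ non-current members outside $\mathcal O$ that were released since $u_i$. If it also has an older one, Lemma 2(b) gives $1\le2\kappa\Phi_i$. So the total number $F$ of non-current members is at most $(16\kappa+1)|\mathcal O|$.

Every even frame has at least two members, so $h\le2F+1$. Only the top frame can have an occupied slot. Therefore $N(t)\le F+h+1\le(48\kappa+5)|\mathcal O|$. ∎

The gap number is the right quantity for every set, even with randomization. The proof adapts the memoryless instance of Motwani et al. (1994).

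**Theorem 2.** *For every nonempty compact $U\subset(0,\infty)$, no randomized algorithm has ratio below $\kappa(U)/8$ on instances whose sizes lie in $U$, even if it knows $U$. In particular, no ratio below $\Gamma_k(\nu)/8$ is possible for $k$ experts with error at most $\nu$.*

*Proof.* We may assume $\kappa(U)>8$. Take any $y$ with $y/g(y)>8$, and rescale so that $g(y)=1$. For $i\le m=\lceil y/2\rceil-1$, there is a point $y_i\in U\cap[2i-1,2i]$. Note that $y_m\ge y-3$.

Release $n$ jobs at time 0 with independent sizes. Size $y_i$ has probability $2^{-i}$ for $i<m$, and $y_m$ has probability $\pi=2^{1-m}$. Fix $\eta\in(0,1)$ and put
$$T=n\,\mathbb E[p]-(1-\eta)\pi n y_m .$$
Starting at $T$, release a job of size $y_1$ every $y_1$ time units, for a period of length $H$.

Consider a deterministic algorithm during this period. Its expected remaining work is at least $(1-\eta)\pi ny_m$. Given its observations, an alive initial job with age in $[y_{i-1},y_i)$, where $y_0=0$, has expected size at most $2i+2$ and age at least $2i-3$. Thus every alive job has conditional expected remaining work at most 5, and
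$$\mathbb E[N(t)]\ge(1-\eta)\pi ny_m/5 .$$

By the law of large numbers, with probability $1-o(1)$ an offline schedule can finish all initial jobs smaller than $y_m$ by time $T$. It then serves the later jobs on arrival, with at most $\pi n+o(n)$ jobs alive in expectation. Let $H\to\infty$, then $n\to\infty$ and $\eta\to0$. Averaging over an algorithm's random choices gives a lower bound of $(y-3)/5\ge y/8$. Taking the supremum over $y$ proves the first claim, and Lemma 1 gives the second. ∎

## 3. Experts with Unknown Prediction Errors

Return to the predictions 1 and $B$, now with $\nu$ unknown. If we pause all jobs at age $\theta$, their sizes may be barely above $\theta$. We then hold arbitrarily many nearly finished jobs without having seen any sign of it. If we never pause, a job of size $B$ can hold up many small ones. We must instead pause different jobs at different ages, so that for each possible error enough of the waiting jobs have substantial work left.

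**Theorem 3.** *There is a deterministic algorithm, not given $\nu$, that is $O(\Gamma\log^4\Gamma)$-competitive on every instance with $k$ experts and error $\nu$, where $\Gamma=\Gamma_k(\nu)$. The hidden constant is absolute.*

We derive this from a general statement about conflicting advice on where to pause. Suppose each job arrives with an integer $b_j$ and with *rest points*
$$c_j^r(x)\in[2^{x-r},2^x]\qquad\text{for every type } r\in\{1,2,\dots\} \text{ and every } x\in\mathbb Z.\tag{2}$$
For $\kappa\ge1$, call type $s$ *$\kappa$-safe* if every job satisfies
$$p_j\ge2^{b_j}/\kappa\qquad\text{and}\qquad p_j\notin\big(c_j^s(x),\,c_j^s(x)+2^x/\kappa\big)\ \text{ for all }x.$$
Nothing beyond (2) is assumed about the other types.

**Theorem 4.** *Whenever a type $s$ is $\kappa$-safe, the algorithm in Fig. 2 is $O(s^4\kappa+s^8\log(2\kappa))$-competitive. It is given neither $s$ nor $\kappa$.*

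*Proof of Theorem 3.* Put $b_j=\lfloor\log\min_ia_{j,i}\rfloor$. If $2^{r-1}<k+1$, set $c_j^r(x)=2^x$. Otherwise define $\nu_r\ge1$ by $\Gamma_k(\nu_r)=2^{r-1}$. By Lemma 1, $(0,2^x)$ contains an open interval of length $2^{x-r+1}$ that misses $\bigcup_i[a_{j,i}/\nu_r,\nu_ra_{j,i}]$. Let $c_j^r(x)$ be its midpoint, as in the midpoint rule of Gollapudi & Panigrahi (2019). Then (2) holds.

For $s=\lceil\log\Gamma\rceil+1$, we have $\nu\le\nu_s\le2^s$. So type $s$ is $2^s$-safe, and Theorem 4 gives ratio $O(s^42^s)$. ∎

### 3.1. The Algorithm

We use two devices. *Ledgers* keep a fraction of each large frame at the rest points of each type. *Guards* protect against a long stack of small frames. Keeping a fraction of the jobs in reserve goes back to the single-prediction algorithm of Gupta et al. (2026a). Here we need one reserve per type, and the reserves of unsafe types must not accumulate.

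In this section, a member of a frame of level $z$ is *ripe* if its age is at least $2^{z+1}$, and *lagging* if its age is below $2^z$.

**Guards.** The slot of frame $2q-1$ is slot $q$, and its occupant is its *guard*. A guard is not a member of any frame, and it stays in its slot when frame $2q$ opens. An occupied slot records an integer *horizon*.

Write $q=8^am$ with $8\nmid m$. Slot $q$ has type
$$\tau(q)=2^a+\big(\lfloor m/8\rfloor\bmod2^a\big).$$
We use two properties of this sequence.

- **(T1)** $\sum_{q\le Q}\tau(q)\le\sum_{a\ge0}2^{a+1}Q/8^a\le3Q$.
- **(T2)** Type $s$ occurs among any $8s^4$ consecutive slots. Indeed, if $2^a\le s<2^{a+1}$, it occurs at $q=8^a(8m'+1)$ whenever $m'\equiv s\pmod{2^a}$.

**Depths and keys.** A member of frame $i$ has *depth* $i$, and the guard of slot $q$ has depth $2q$. The *key* of a job is the largest value that $z_{\min(\mathrm{depth},h)}$ has taken since the job was first placed. Every key is at least the top level. Let $n(x)$ count the alive jobs of key at most $x$.

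**Ledgers.** Ledger $(r,x)$ concerns the alive jobs of key at most $x$. Among them, $R_{r,x}$ is the set with age exactly $c_j^r(x)$, and $P_{r,x}$ is the set with greater age. With $W_r=16r^4$, we maintain
$$|P_{r,x}|<W_r\,(|R_{r,x}|+1).\tag{3}$$
The ledger *locks* the jobs of $R_{r,x}$ if running one would violate (3), that is, if $|P_{r,x}|+1\ge W_r|R_{r,x}|$. A job is *unlocked* if no ledger locks it.

> **On the release of $j$.** If the top frame is odd and its slot is empty, make $j$ the guard, with horizon $b_j$. Otherwise open a frame containing only $j$. Its level is 0 if the stack was empty, $z_h-1$ if the old top frame $h$ is even, and the minimum of $z_h-1$ and the horizon of that frame's slot if $h$ is odd.
>
> **When the running job $j$ reaches a rest point without completing.** A slot $q$ with $2q\le h$ *wants* $j$ if its age is $c_j^{\tau(q)}(x)$ for some $x$ above the horizon. If any slot wants $j$, take the least such $q$. Job $j$ becomes its guard, the horizon becomes the largest such $x$, and the former guard joins frame $2q$.
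>
> **In the top frame,** repeatedly take the first step that applies.
> 1. If the current job is ripe or locked, it stops being current.
> 2. If there is a current job, run it until the next event.
> 3. If the frame's own slot is occupied, empty it, making the guard a member and the current job.
> 4. If the frame has no members, delete it.
> 5. If some member is unlocked and unripe, make one current, choosing a lagging one if possible.
> 6. If at least half of the members are ripe, raise the level by one. If it now equals $z_{h-1}$, merge into frame $h-1$.
> 7. Move to frame $h-1$ an unripe member that is not locked by any ledger with $x<z_{h-1}$.

*Figure 2. The algorithm for unknown error, with $z_0=\infty$*

A type can affect a decision only if it is the type of an existing slot or satisfies $W_r\le N(t)$. Rest points with $x$ below the top level have no effect. So a finite instance produces finitely many relevant events.

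### 3.2. Invariants

Put $\varepsilon_r=(r+1)/W_r$. Then $\sum_r\varepsilon_r\le1/6$ and $\sum_rr\varepsilon_r\le1/4$. If ledger $(r,x)$ locks an unripe member of a frame of level $z$, then
$$z\le x\le z+r\qquad\text{and}\qquad|R_{r,x}|\le n(x)/W_r.\tag{4}$$
The range of $x$ follows from the member's key and from (2). The second bound follows from the definition of a lock.

Let $\rho_i=\tau(i/2)$ for even $i$, and $\rho_i=0$ for odd $i$.

**Lemma 3.** *The algorithm in Fig. 2 has the following properties.*

*(a) Step 7 can be executed whenever it is reached.*

*(b) Inequality (3) always holds.*

*(c) Conditions (S1) and (S2) hold. All but at most one member of frame $i$ have key $z_i$, and every alive job of key at most $z_i$ was released since $u_i$.*

*(d) While frame $i=2q$ is open, slot $q$ has a guard and horizon at least $z_i$. While $z_i$ is unchanged, this guard is replaced at most $\rho_i+1$ times.*

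*Proof.* (a) Suppose the top frame has $n\ge1$ members. Jobs of key below $z_{h-1}$ are among these members and at most one guard. By (4), ledgers with $x<z_{h-1}$ lock at most $(n+1)/6<n/2$ unripe members. More than $n/2$ members are unripe, so a suitable one exists. If $h=1$, that member would be unlocked and Step 5 would have applied. Hence $h>1$.

(b) A new job has age 0, so it lies in no set $P_{r,x}$ or $R_{r,x}$. A job enters $P_{r,x}$ only by being run from $R_{r,x}$ while unlocked, which preserves (3). Completions also preserve it. It remains to consider the three ways in which keys increase.

- When the top level rises, ledgers with $x$ below the new level become empty. The others are unchanged.
- In Step 7, the job leaves only ledgers that do not lock it.
- A job that replaces a guard has just been running. Compared with the instant before it reached the rest point, no set $R_{r,x}$ shrinks and no set $P_{r,x}$ grows.

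(c) Depths never increase. So every job at depth at least $i$ was released since $u_i$, except, for even $i$, the guard present at $u_i$. Only unripe members of the top frame are run, which gives (S1) and (S2).

A member of frame $i$ released since $u_i$ has never seen a level above $z_i$, so its key is $z_i$. Any job alive just before $u_i$ has key at least $z_{i-1}>z_i$.

(d) A slot is emptied only when its own frame is on top. We claim that if a job $j$ of depth at least $2q$ has reached $c_j^{\tau(q)}(x)$, then the horizon is at least $x$. Jobs enter these depths only at age 0. When one reaches such a point with $x$ above the horizon, either it raises this horizon or it moves to an earlier slot and leaves these depths. This proves the claim.

Frame $2q$ opens at a level no greater than the horizon. It rises from $z$ to $z+1$ only if some member has age at least $2^{z+1}\ge c_j^{\tau(q)}(z+1)$. By the claim, the horizon is then at least $z+1$.

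Finally, each replacement strictly raises the horizon. The new guard has age at most $2^{z_i+1}$, so by (2) the new horizon is at most $z_i+\rho_i+1$. ∎

### 3.3. Counting the Alive Jobs

Fix $t$ as in Section 2.1, and let $m_i$ be the number of non-lagging members of frame $i$. We first show that the reserves do not accumulate. This step does not need any type to be safe.

**Lemma 4.** $N(t)\le6\sum_im_i+18h$.

*Proof.* Fix $i$, and write $z=z_i$, $m=m_i$ and $\rho=\rho_i$. Let $v$ be the last moment at which frame $i$ was opened, had its level raised, or reached Step 5 with no unlocked lagging member.

After the step taken at $v$, this frame executes neither Step 6 nor Step 7, and its Step 5 selects only lagging members. So from then on, a non-lagging member that is not current stays until $t$. The frame therefore has at most $m+1$ non-lagging members at any moment of $[v,t]$.

Say that a job is *parked* when one of the following happens during $[v,t]$:

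- it is a locked lagging member of frame $i$ at $v$;
- it is unripe and stops being the current job of frame $i$ because it is locked;
- it is moved into frame $i$ by Step 7.

Charge the job to a ledger $(r,x)$ that locks it at that moment. In every case $z\le x\le z+r$, by (4) and the rule in Step 7. So the job remains in $R_{r,x}$ as long as it stays in frame $i$ without running.

Let $Q_r$ be the largest value of $n(z+r)$ at a parking moment, or 0 if there is none. Put $S=\sum_r\varepsilon_rQ_r$. At any moment, consider the members charged to $(r,x)$ that have not run since they were parked. All were in $R_{r,x}$ when the last of them was parked, so by (4) there are at most $Q_r/W_r$ of them. Summing over ledgers gives at most $S$ such members.

Every other lagging member is of one of three kinds.

- It is the current job or the job that opened the frame. There are at most two of these.
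- It is a guard replaced since $v$. There are at most $\rho+1$ of these.
- It was present in a raise at $v$, or arrived in a later merge. Each such step supplies at least as many non-lagging members as lagging ones, and the former stay until $t$. There are at most $m$ of these.

Hence, throughout $[v,t]$,
$$\text{frame } i \text{ has at most } S+m+\rho+3 \text{ lagging members.}\tag{5}$$

We now bound $Q_r$. Let $A_{i,r}$ count the jobs at time $t$ whose depth $l$ satisfies $l<i$ and $z_l\le z+r$. Jobs at depths below $i$ neither run nor change depth during $[v,t]$. They contribute at most $A_{i,r}$ to $Q_r$.

At a parking moment, the top frame is either frame $i$, or frame $i+1$ executing Step 7. In the latter case more than half of the members of frame $i+1$ are unripe and locked. By (4) there are at most $S$ of these, so that frame has at most $2S$ members. In both cases at most one guard has depth at least $i$. Together with (5), this gives
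$$Q_r\le A_{i,r}+3S+2m+\rho+5.$$
Multiplying by $\varepsilon_r$, summing and rearranging yields
$$S\le2\sum_r\varepsilon_rA_{i,r}+\frac{2m+\rho+5}{3}.$$
By (5), frame $i$ has at most $2\sum_r\varepsilon_rA_{i,r}+3m_i+2\rho_i+5$ members at time $t$.

Levels are distinct integers, so each job is counted in $A_{i,r}$ for at most $r$ values of $i$. There are at most $h$ guards, and $\sum_i\rho_i\le3h/2$ by (T1). Summing over frames gives
$$N(t)\le\tfrac12N(t)+3\sum_im_i+9h.\qquad∎$$

For the next two lemmas, suppose that type $s$ is $\kappa$-safe. Its guards bound the height of the stack.

**Lemma 5.** $h=O(s^4\log(2\kappa))\,|\mathcal O|$.

*Proof.* Consider a slot $q$ of type $s$ with $i=2q\le h$, and let $x\ge z_i$ be its horizon. Its guard $j$ either has age $c_j^s(x)$, or has age 0 and $b_j=x$. By safety, it has at least $2^{z_i}/\kappa$ work left. It was released since $u_{i-1}$. So either $j\in\mathcal O$, or Lemma 2(b) gives $\Phi_i\ge1/(2\kappa)$.

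The number of frames with $\Phi_i\ge1/(2\kappa)$ is at most
$$\sum_i\min(1,2\kappa\Phi_i)\le\sum_l(o_l+o_{l-1})\sum_{d\ge0}\min(1,2\kappa\,2^{-d})\le2|\mathcal O|\,(\log(2\kappa)+3).$$
Thus only $O(\log(2\kappa))|\mathcal O|$ of the first $\lfloor h/2\rfloor$ slots have type $s$. The lemma follows from (T2) and $|\mathcal O|\ge1$. ∎

The ledgers of type $s$ bound the non-lagging members.

**Lemma 6.** $\sum_im_i=O(s^4)\,(h+\kappa|\mathcal O|)$.

*Proof.* Consider the moment just before $u_{i+1}$, when frame $i$ was last on top. Let $R$ and $P$ be the sets of ledger $(s,z_i)$ at that moment.

A non-lagging member has age at least $2^{z_i}\ge c_j^s(z_i)$. If its key is $z_i$, it therefore lies in $P\cup R$. By (3) and Lemma 3(c), the frame then had at most $(W_s+1)(|R|+1)$ non-lagging members. Since then it has gained only former guards and jobs moved by Step 7, and the latter are lagging. Hence
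$$m_i\le(W_s+1)(|R|+1)+\rho_i+1.$$

By Lemma 3(c), the jobs of $R$ were released since $u_i$. By safety, each had at least $2^{z_i}/\kappa$ work left. By (S2), at most one has run since $u_{i+1}$. Lemma 2(a) gives $|R|\le1+o_i+2\kappa\Phi_i$. Now sum over $i$, using $\sum_i\Phi_i\le4|\mathcal O|$ and (T1). ∎

*Proof of Theorem 4.* Lemmas 4, 5 and 6 give $N(t)=O(s^4\kappa+s^8\log(2\kappa))\,|\mathcal O|$. Integrating over $t$ completes the proof. ∎

## 4. Choosing the Number of Experts

Gollapudi & Panigrahi (2019) weigh the smaller error of more experts against the weaker guarantee, and suggest a number of experts for Gaussian noise. In our problem the algorithm can adapt this choice to the instance, because Theorem 4 assumes no relation between the types.

Fix a ranking of the experts. Let $\nu^{(m)}$ be the error when only the first $m$ are used, and put $\Gamma^*=\min_{1\le m\le k}\Gamma_m(\nu^{(m)})$.

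**Theorem 5.** *There is a deterministic $O(\Gamma^*\log^{12}\Gamma^*)$-competitive algorithm that is given only the ranked predictions.*

*Proof.* List the integer pairs $(d,e)$ with $d\ge1$ and $0\le e\le d^2$ in order of $d$, and give them types $2,3,\dots$. The type $r$ of $(d,e)$ satisfies $d+1\le r=O(d^3)$.

For this pair, put $m'=\min(k,\lfloor2^{e/d}\rfloor)$. If $m'+1>2^d$, use the rest points $2^x$. Otherwise use the midpoint construction in the proof of Theorem 3, with the first $m'$ experts and the error $\nu'$ defined by $\Gamma_{m'}(\nu')=2^d$. The empty intervals have length $2^{x-d}$, so their midpoints satisfy (2). Define $b_j$ from all $k$ predictions, as before.

Let $m$ attain $\Gamma^*$, and write $\nu=\nu^{(m)}$. Take $d=\lceil\log\Gamma^*\rceil+2$ and $e=\lceil d\log m\rceil\le d^2$. Then $m\le m'\le m+m/d$. Since $\nu^{2m}\le\Gamma^*\le2^d$,
$$\Gamma_{m'}(\nu)\le\big(1+\nu^{2(m'-m)}\big)\Gamma^*\le3\Gamma^*\le2^d.$$
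So $\nu'$ is defined and $\nu'\ge\nu$. The type of $(d,e)$ is therefore $2^{d+1}$-safe, and Theorem 4 gives ratio $O(d^{12}2^d)$. ∎

## 5. Conclusions

For total flow time on one machine, the value of $k$ predictions per job is governed by the empty intervals between them. The optimal ratio for a known error is $\Theta(1+\nu^2+\dots+\nu^{2k})$, and not knowing the error costs at most a polylogarithmic factor in this quantity. We do not know whether that factor can be removed for $k\ge2$. Our guarantees also grow with $\nu$, and we leave open whether randomization can cap them at $O(\log n)$ for arbitrary predictions.
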